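\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\suf}{\operatorname{suf}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Reservoir Stack Machines without Separating Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir stack machine controls a stack through classifiers on top of a recurrent network whose weights are never trained. Paaßen, Schulz, and Hammer proved that such a machine can simulate an LR(1) parser, provided that its reservoir separates the parser's stack patterns linearly. In this paper, we remove that hypothesis. Every echo state reservoir with a continuous injective activation, an invertible recurrent matrix, and input weights that tell the symbols apart can recognize every deterministic context-free language. One neuron and two prescribed nonterminals suffice. Conversely, robust classifiers recognize no other languages. If the nonterminal vectors may be chosen, we determine exactly which $\tanh$ reservoirs of spectral radius below one recognize all deterministic context-free languages. All of them do so with linear classifiers, whose margin and noise tolerance are inverse polynomial in the automaton size and independent of the input length.
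\end{abstract}

\section{Introduction}

Echo state networks are recurrent neural networks in which only the readout is trained \citep{ESN}. Their recurrent part, the reservoir, forgets old inputs, so they cannot parse nested structure on their own. The \emph{reservoir stack machine} (RSM) of \citet{RSM} adds a stack. The reservoir encodes the stack as a vector, and classifiers use this vector to decide what to pop and push.

The main theorem of \citet{RSM} says that an RSM can simulate a given LR(1)-automaton if every suffix tested by that automaton can be detected by a hyperplane in the state space. This hypothesis ties the reservoir to the language, although a reservoir is meant to be fixed before the task is known. The theorem gives no criterion on the weights, no margin, and no upper bound on computational power. It also uses nonlinear classifiers.

In this paper, we show that the separation hypothesis is unnecessary. The machine decides what is written on its stack, so it can restrict itself to stacks that its reservoir is able to read. We prove the following.
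\begin{itemize}
\item Take any echo state reservoir with a continuous injective activation and an invertible recurrent matrix, whose input matrix distinguishes the letters and two nonterminals. Robust RSMs on this one reservoir recognize \emph{exactly} the deterministic context-free languages (Theorem~\ref{thm:main}). This covers almost every contractive $\tanh$ reservoir of every size.
\item For freely chosen nonterminals, we give a necessary and sufficient condition on a $\tanh$ reservoir of spectral radius below one, singular matrices included. Whenever it holds, all classifiers can be \emph{linear}, with inverse polynomial margin and noise tolerance (Theorem~\ref{thm:linear}).
\item Polynomially many suitable demonstrations train these machines to be correct on inputs of every length (Corollary~\ref{cor:training}).
\end{itemize}

Our results are theoretical, and we report no experiments. Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:method} describes the model, proves the theorems, and discusses training.

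\section{Background and Related Work}
\label{sec:background}

We first discuss results on computational power and on external memory. We then define the automata and reservoirs that we use.

\subsection{Computational Power of Recurrent Neural Networks}

Recurrent networks with designed weights and unbounded precision simulate Turing machines \citep{SS}. Networks with small weights behave like definite memory machines, which see only a bounded suffix of their input \citep{DMM}. Our upper bound, Lemma~\ref{lem:local}, is an application of that idea.

\citet{MJS} showed that suitable nonlinear feedback makes a large class of fixed continuous-time systems universal for analog computation, and lets them simulate finite automata under noise. Their use of feedback linearization is the closest precedent for Theorem~\ref{thm:linear}, whose proof uses the controller form of a linear system \citep{Sontag}. In our setting the feedback takes finitely many values, is selected by a linear classifier, and has to manage an unbounded stack.

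\subsection{Memory-Augmented Neural Networks}

Networks with stacks can simulate pushdown automata stably \citep{Stogin} and, with two stacks, Turing machines at bounded precision \citep{CS}. With a nondeterministic stack they recognize all context-free languages \citep{DC}. These constructions design the recurrent weights. \citet{Salishev} obtains the deterministic context-free languages for a freely chosen finite controller that sees a bounded window of one stack.

Less is known when the network is given. \citet{LMS} verify that particular randomly initialized sequence models are universal under an extended form of autoregressive decoding, by training a codebook for each instance. Reservoirs with a constant-sized memory can simulate finite automata \citep{RMM}. For reservoirs with a stack, the strongest result we know of is that of \citet{RSM}, restated below as Theorem~\ref{thm:old}.

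\subsection{Deterministic Pushdown Automata}

We write stacks as words with the top on the right. By $\suf_k(S)$ we denote the last $k$ symbols of a word $S$, or $S$ itself if it is shorter.

\begin{dfn}
A \emph{deterministic pushdown automaton} (DPDA) over a finite alphabet $\Sigma$ has states $1,\dots,N$ with $N\ge2$, each of one of three types.
\begin{itemize}
\item A \emph{read} state $q$ consumes a letter $x$ and moves to $\Delta(q,x)$.
\item A \emph{push} state $q$ pushes its own name and moves to $\Delta(q)$.
\item A \emph{pop} state $q$ removes the top symbol $s$ and moves to $\Delta(q,s)$.
\end{itemize}
The automaton starts in a state $q_0$ with an empty stack. We require that it never pops the empty stack and always reaches a read state after finitely many moves. It accepts a word if the read state reached after that word belongs to a given set $F$.
\end{dfn}

These automata accept exactly the deterministic context-free languages (DCFLs). To obtain this form, take a classical deterministic pushdown automaton that reads its whole input and has no $\varepsilon$-moves in accepting states \citep[Ch.~10]{HU}, keep its top symbol in the state, and split its moves into elementary ones.

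We use two further classical facts. If $L\#$ is a DCFL for a new end marker $\#$, then so is $L$ \citep[Ch.~10]{HU}. Also, the stacks from which a pushdown automaton in a fixed state accepts a fixed remaining input form a regular set \citep{BEM}.

\subsection{Echo State Networks}

\begin{dfn}
A \emph{reservoir} is a triple $\res=(U,W,\sigma)$ with $U\in\R^{m\times n}$, $W\in\R^{m\times m}$, and a continuous function $\sigma:\R\to\R$, applied coordinatewise. A symbol $x\in\R^n$ acts on states by
\[ f_x(g)=\sigma(Ux+Wg). \]
The state $h(S)$ of a word $S$ is $0$ for the empty word and satisfies $h(Sx)=f_x(h(S))$.

The reservoir has the \emph{echo state property} on a compact set $X$ if there are a compact set $H\ni0$ and numbers $\delta_t\to0$ such that $f_x(H)\subseteq H$ for all $x\in X$, and each word in $X^t$ maps $H$ to a set of diameter at most $\delta_t$.
\end{dfn}

Norms are Euclidean. For $\sigma=\tanh$ and operator norm $\norm W<1$, the echo state property holds on every compact set.

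\section{Method}
\label{sec:method}

We use the model of \citet{RSM} with binary outputs.

\begin{dfn}[Reservoir stack machine]
Let $\Sigma\subset\R^n$ be finite, and let $\Phi\subset\R^n$ be a compact set of \emph{nonterminals}, disjoint from $\Sigma\cup\{0\}$. An RSM consists of a reservoir and four classifiers on $\R^{2m}$: $c^{\rm pop}$ with values in $\{0,\dots,J\}$, $c^{\rm push}$ with values in $\Phi\cup\{0\}$, and $c^{\rm shift},c^{\rm out}$ with values in $\{0,1\}$.

On input $x_1\dots x_T$, the machine appends the end marker $x_{T+1}=0$, starts with an empty stack, and performs \emph{steps} $t=1,\dots,T+1$. Each classifier receives $(h(x_1\dots x_t),h(S))$, where $S$ is the current stack. Step $t$ has two parts.
\begin{enumerate}
\item Evaluate $j=c^{\rm pop}$ and $\phi=c^{\rm push}$. Pop $j$ symbols, or all if there are fewer, and then push $\phi$ unless $\phi=0$. This is one \emph{iteration}. Repeat until an iteration has $j=0$ and $\phi=0$.
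\item Output $y_t=c^{\rm out}$. If $c^{\rm shift}=1$, push $x_t$.
\end{enumerate}
The machine \emph{recognizes} $L\subseteq\Sigma^*$ if it always halts and $y_{T+1}=1$ exactly for the inputs in $L$.
\end{dfn}

Two conventions need comment. First, \citet{RSM} include the echo state property in the definition, whereas we list it as a hypothesis where it is used. Second, they evaluate $c^{\rm pop}$ and $c^{\rm push}$ on the same stack in their proof and in their training algorithm, and we follow them. Their Algorithm~2, as printed, evaluates $c^{\rm push}$ only after the pop. We call this the \emph{late-push variant}. Theorem~\ref{thm:negative} shows that it is too weak.

\begin{thm}[{\citealp[Theorem 3]{RSM}}]\label{thm:old}
Consider an LR(1)-automaton with symbols in $\R^n$. Suppose that for each stack pattern or lookahead $w$ in its rules, some affine function of $h(S)$ is positive exactly when $S$ ends in $w$. Suppose also that no other word has the same state as a word consisting of one accepting nonterminal. Then some RSM on this reservoir recognizes the automaton's language.
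\end{thm}

No reservoir with one neuron meets this hypothesis for the palindrome automaton of that paper. Its patterns $\$$, $aSa$, and $bSb$ exclude each other, but among any three half-lines two are nested.

To see how one neuron can nevertheless read a stack, take $\sigma(z)=z$, $W=0.9$, and nonterminals with $UA=0$ and $UB=1$. The stacks $BBA^7$, $B$, and $BBA^6$ have states of about $0.91$, $1$, and $1.01$, so no threshold detects the top symbol. Now allow only stacks whose $B$s are at least $30$ positions apart. If $i$ symbols lie above the topmost $B$, the state is in $0.9^i\cdot[1,1.05]$. These intervals are disjoint. We can thus recover $i$, undo the last $i+1$ updates, and continue downward. Information can then be stored in the distances between the $B$s.

\subsection{Theory}

We first establish what RSMs cannot do. We then prove the main theorem, and finally turn to linear classifiers.

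An upper bound needs some restriction on the classifiers. For example, the neuron $g\mapsto x+g/3$ with $\Sigma=\{1,2\}$ gives each input its own state, so an arbitrary $c^{\rm out}$ can recognize any language.

\begin{dfn}
The following conditions refer to the classifier calls that occur in the runs of an RSM on all inputs.
\begin{itemize}
\item The RSM is \emph{$\gamma$-robust} if two calls of the same classifier return the same value whenever their arguments are less than $\gamma$ apart. It is \emph{robust} if this holds for some $\gamma>0$.
\item A classifier is \emph{linear with margin $\gamma$} if each of its values has one affine score, with coefficient vector (including the bias) of norm at most one, and at every call the score of the returned value exceeds all others by at least $\gamma$.
\item The RSM is \emph{$k$-local} if it pushes only finitely many different vectors and the value of each classifier is determined by $\suf_k(x_1\dots x_t)$ and $\suf_k(S)$. Here the end marker counts as an extra letter.
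\end{itemize}
\end{dfn}

An RSM whose classifiers are linear with margin $\gamma$ is $\gamma$-robust.

\begin{lem}\label{lem:local}
A robust RSM with the echo state property on $\Sigma\cup\Phi$ is $k$-local for some $k$. A language recognized by a $k$-local RSM is a DCFL. Both claims also hold for the late-push variant.
\end{lem}

\begin{proof}
All arguments lie in the bounded set $(H\cup f_0(H))\times H$. Finitely many sets of diameter less than $\gamma$ cover it, so $c^{\rm push}$ returns finitely many values. Two words over $\Sigma\cup\Phi$ with the same $\suf_k$ have states at most $\delta_k$ apart. For inputs with an end marker, the states before the marker are at most $\delta_{k-1}$ apart, and $f_0$ is uniformly continuous on $H$. For large $k$, equal suffixes therefore give arguments less than $\gamma$ apart.

A deterministic pushdown automaton can simulate a $k$-local RSM by keeping both suffixes in its finite control. It accepts $L\#$, where $L$ is the language of the RSM. Hence $L$ is a DCFL.
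\end{proof}

An RSM has no control state of its own, so locality can be a severe restriction. Consider the DCFL
\[ L_*=\{a^i\,b\,a^{i+l}\,b\,a^l \mid i\ge1,\ l\ge0\}. \]

\begin{thm}\label{thm:negative}
No $1$-local RSM recognizes $L_*$. In the late-push variant, no $k$-local RSM recognizes $L_*$, for any $k$.
\end{thm}

\begin{proof}
Suppose that such a machine recognizes $L_*$. For $i\ge k$, consider its run on the infinite word $a^ibaaa\dots$. All constants below are independent of $i$. Call a step \emph{plain} if the last $k$ input letters are $a^k$. At most $2k$ steps are not plain, and all steps after step $i+k$ are plain. A \emph{cell} is an occurrence of a symbol on the stack. We make three observations.

\emph{(i) No stack occurs at the start of two iterations in plain steps.} If both were in one step, the machine would loop forever. If they were in different steps, it would treat all continuations of two different prefixes alike. But different prefixes of $a^ibaaa\dots$ have different sets of completions to a word in $L_*$.

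\emph{(ii) At most a constant number $C_0$ of the cells created in one step survive that step.} Otherwise the loop pushes two surviving cells after which $\suf_k(S)$ is the same. The iterations between these pushes never remove the lower cell, so they repeat forever.

\emph{(iii) At most a constant number $C_1$ of the cells present after step $i+k$ are ever popped.}

We prove (iii) first for the late-push variant. Consider a pop after step $i+k$ that leaves the stack $S$, and suppose that the lowest removed cell was created in a plain step. Then $c^{\rm push}$ sees the same suffixes as it did just before that cell was created. If it pushed the cell then, it pushes the same symbol now. If the cell came from a shift, it returns $0$, and the next iteration starts from $S$, as did the last iteration before that shift. Both cases contradict (i). So every such pop removes a cell created in a step that is not plain, and (iii) holds with $C_1=2kC_0J$.

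Now consider the ordinary model with $k=1$. Call an iteration after step $i+1$ \emph{exposing} if it has $j>0$ and $\phi=0$. The stack it leaves has already started an iteration: the one following the creation of its top cell, or the very first one if it is empty. By (i), that iteration was in step $i+1$. By (i) and (ii), there are thus at most $C_0+1$ exposing iterations. After step $i+1$, the top symbol determines the action. Unless the action is exposing, it also determines the next top symbol, where we count emptiness as a symbol. A sufficiently long stretch without exposure therefore enters a cycle. So after a bounded number of iterations, the actions are periodic with bounded period. A period creates more cells than it attempts to pop, since otherwise the height would stay bounded, contradicting (i). This proves (iii).

Write the stack after step $i+k$ as $S_iT_i$, where $T_i$ consists of the top $C_1+k$ cells, or of all cells if there are fewer. By (iii), for $l\ge k$ the stack after $a^iba^l$ is $S_iT'$, where $T'$ depends only on $T_i$ and $l$. The stacks from which the machine, having just read $a^k$, accepts the remaining input $b$ form a regular set. (Extend its rules arbitrarily to suffixes that never occur.) Choose $i<i'$ such that $T_i=T_{i'}$ and a deterministic finite automaton for this set reaches the same state on $S_i$ and $S_{i'}$. The machine then gives the same answer on $a^iba^ib\in L_*$ and $a^{i'}ba^ib\notin L_*$, a contradiction.
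\end{proof}

By Lemma~\ref{lem:local}, no robust late-push machine with the echo state property recognizes $L_*$. From now on we consider only the ordinary model. The following is our main result.

\begin{thm}\label{thm:main}
Let $\Phi$ contain two different vectors $A$ and $B$, and let $\res=(U,W,\sigma)$ have the echo state property on $\Sigma\cup\Phi$. Suppose that $\sigma$ is injective, $W$ is invertible, and $U$ is injective on $\Sigma\cup\{A,B\}$. Then the languages recognized by robust RSMs over $\Sigma$ and $\Phi$ with reservoir $\res$ are exactly the DCFLs over $\Sigma$.

A DPDA with $N$ states is simulated using only the nonterminals $A$ and $B$, with $O(N\log N)$ iterations per move. If $\sigma$ has a continuous positive derivative, the machine is $cN^{-C}$-robust. All constants are independent of the DPDA and the input.
\end{thm}

For instance, draw $U$ and $W$ from any distribution with a density, rescale $W$ to norm less than one, and take $\sigma=\tanh$. The hypotheses then hold almost surely, for every $m\ge1$.

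The proof has two parts. We find a set of stacks that the reservoir can read, and then we simulate the DPDA within this set. The set is a run-length limited code \citep{LM}, and the disjointness argument resembles the ping-pong lemma of group theory \citep{Harpe}.

\begin{lem}\label{lem:readable}
Under the hypotheses of Theorem~\ref{thm:main}, there are integers $n_0\ge0$ and $n_2>n_1\ge1$ and numbers $\gamma_k>0$ with the following property. Put $D_i=A^{n_2+i}B$, and let $\mathcal S$ be the set of prefixes of words in
\[ A^{n_0}B\,\{D_0,D_1,D_2\}^*\,A^{n_1}\Sigma . \]
If $S,S'\in\mathcal S$ and $\suf_k(S)\ne\suf_k(S')$, then $\norm{h(S)-h(S')}\ge\gamma_k$. If $\sigma$ has a continuous positive derivative, we can take $\gamma_k=\gamma_1\mu^{k-1}$ for some $\mu>0$.
\end{lem}

\begin{proof}
Each $f_x$ is continuous and injective. For fixed $g$, the points $f_x(g)$ with $x\in\Sigma\cup\{A,B\}$ are distinct. Write $f=f_A$.

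\emph{The orbit of one $B$.} The compact sets $f^t(H)$ are nested and their diameters tend to zero. They intersect in a single point $p$, and $f(p)=p$. Let $p_i=f^i(f_B(p))$. Since $p_0\ne p$ and $f$ is injective, no $p_i$ equals $p$. The $p_i$ converge to $p$, so they are distinct: a repetition would make the sequence eventually periodic and hence eventually equal to $p$. The set
\[ O=\{p\}\cup\{p_i\mid i\ge0\}\cup\{f^i(0)\mid i\ge0\} \]
is compact and has no accumulation point other than $p$. For $x\in\Sigma$, the points $f_x(p_i)$ are distinct and converge to $f_x(p)\ne p$, so only finitely many lie in $O$. Fix $n_1\ge1$ such that $o_x:=f_x(p_{n_1})\notin O$ for all $x\in\Sigma$.

\emph{Disjoint neighborhoods.} Choose $\xi>0$ such that the following distances are all at least $3\xi$: from $p_0$ to $\{p,p_1,p_2,\dots\}$, between different $o_x$, and from each $o_x$ to $O$. Let $Z$ be the intersection of $H$ with a closed ball around $p$, and put $V_i=f^i(f_B(Z))$. If the radius is small, every $V_i$ lies within $\xi$ of $p_i$, and every $f_x(V_{n_1})$ lies within $\xi$ of $o_x$. Indeed, the echo state property handles all large $i$ regardless of the radius, and continuity handles the finitely many other conditions.

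It follows that $V_0$ contains neither $p$ nor any point of $V_1,V_2,\dots$. By injectivity, $V_i\cap V_j=f^i(V_0\cap V_{j-i})$ for $i<j$. So the $V_i$ are pairwise disjoint, and none contains $p$.

\emph{The initial state.} At most one $y\in V_0$ satisfies $f^j(y)=f^i(0)$ for some $i,j\ge0$. Indeed, if also $f^{j'}(y')=f^{i'}(0)$ with $y'\in V_0$, then $f^{j+i'}(y)=f^{j'+i}(y')$. Disjointness gives $j+i'=j'+i$, and injectivity gives $y=y'$. If this point exists and differs from $p_0$, shrink the ball to exclude it from $V_0$. Now no $f^i(0)$ lies in any $V_j\setminus\{p_j\}$.

Choose $n_2>n_1$ with $f^{n_2}(H)\subseteq Z$. If $p=0$, put $n_0=0$ and $Z'=Z$. If $p\ne0$, put $n_0=n_2$ and
\[ Z'=\{f^{n_0}(0)\}\cup V_{n_2}\cup V_{n_2+1}\cup V_{n_2+2}, \]
which is a compact subset of $Z\setminus\{p\}$. In both cases the compact sets $V'_j=f^j(f_B(Z'))\subseteq V_j$ contain no $f^i(0)$.

\emph{Reading the top symbol.} By induction along a stack $S\in\mathcal S$, each of its $B$s is applied to a state in $Z'$. Hence $h(S)$ lies in
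\[
\begin{array}{ll}
\{0\} & \text{if $S$ is empty},\\
V'_0 & \text{if $S$ ends in $B$},\\
\{f^i(0)\mid1\le i\le n_0\}\cup V'_1\cup\dots\cup V'_{n_2+2} & \text{if $S$ ends in $A$},\\
f_x(V_{n_1}) & \text{if $S$ ends in $x\in\Sigma$}.
\end{array}
\]
The first three sets are pairwise disjoint by the above, because $0$ is not periodic under $f$ when $p\ne0$. They lie within $\xi$ of $O$. The sets in the last row are at least $2\xi$ from $O$ and at least $\xi$ from each other. These finitely many compact sets therefore have mutual distance at least some $\gamma_1>0$.

\emph{Reading further down.} Suppose that $S,S'\in\mathcal S$ have different $\suf_{k+1}$ but the same top symbol $x$. Removing $x$ gives stacks in $\mathcal S$ with different $\suf_k$. We can thus take $\gamma_{k+1}$ to be the minimum of $\gamma_1$ and all values $\norm{f_x(g)-f_x(g')}$ with $x\in\Sigma\cup\{A,B\}$, $g,g'\in H$, and $\norm{g-g'}\ge\gamma_k$. It is positive by compactness and injectivity. If $\sigma'$ is continuous and positive, then $\norm{f_x(g)-f_x(g')}\ge\mu\norm{g-g'}$ on $H$ for some $\mu\in(0,1]$, which gives the last claim.
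\end{proof}

The next difficulty is that a pop erases the record of the automaton's state, and one pushed symbol cannot restore it. We therefore encode the state in the position at which the pop ends.

\begin{lem}\label{lem:program}
For each DPDA with $N$ states there is a rule for choosing the pop, push, shift, and output values that depends only on $\suf_k(S)$, with $k=O(\log N)$. Under this rule, the machine recognizes the DPDA's language with $O(N\log N)$ iterations per move, and every iteration starts with a stack in $\mathcal S$.
\end{lem}

\begin{proof}
Encode the bit $0$ as $D_0D_1$ and the bit $1$ as $D_1D_0$. A \emph{record} is a tuple $(s,i,u,e)$ with a stack symbol $s\in\{0,\dots,N\}$, a position $i\in\{1,\dots,N\}$, a task $u\in\{0,\dots,N\}$, and a flag bit $e$. The value $s=0$ marks the bottom. We write a record as a fixed-length binary code of $(s,i,u)$, then the bit $e$, then $D_2$. All records have the same length $\lambda=O(\log N)$.

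When the stack ends with a complete record, we use three operations.
\begin{itemize}
\item \emph{Append $(s,i,u)$.} Push the record $(s,i,u,1)$ symbol by symbol.
\item \emph{Select $d$.} Consider the record with $d\ge0$ records above it. The code of its flag begins with $A^{n_2}$, whichever value it has. In one iteration, pop the $d\lambda+2n_2+6$ symbols above this $A^{n_2}$ and push $B$. Then push $D_1D_2$ symbol by symbol. That record is now on top and has flag $0$.
\item \emph{Read.} Push $A^{n_1}$, leave the loop, output, and shift the letter $x$. Begin the next step with a selection that pops $n_1+1$ additional symbols.
\end{itemize}
The machine starts by pushing $A^{n_0}B$ and appending $(0,1,0)$. Afterwards, let $(s,i,u,e)$ be the top record. Put $q=i$ if $e=0$ and $q=u$ if $e=1$, and set $\Delta(0)=q_0$. The next operation is as follows.
\begin{enumerate}
\item If $q=0$, append $(s,i+1,0)$ if $i<\Delta(s)$, and select $0$ otherwise.
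\item If $q$ is a pop state, select $i+N-\Delta(q,s)$.
\item If $q$ is a push or read state and $i<N$, append $(s,i+1,q)$.
\item If $q$ is a push state and $i=N$, append $(q,1,0)$.
\item If $q$ is a read state and $i=N$, read with output $1$ if $q\in F$ and $0$ otherwise, and then select $N-\Delta(q,x)$.
\end{enumerate}

A \emph{block} for $s$ is a sequence of $N$ records with stack symbol $s$, positions $1,\dots,N$, and arbitrary tasks and flags. We represent the DPDA configuration $(q,s_1\dots s_l)$ by $A^{n_0}B$ followed by blocks for $0,s_1,\dots,s_l$. The last block is cut off after its $q$th record, which has flag $0$.

The start and rule 1 produce a representation of the initial configuration. For a pop state, rule 2 deletes the last block and cuts the previous one at $\Delta(q,s)$. For a push state, rule 3 completes the last block, and rules 4 and 1 write a block for $q$ up to position $\Delta(q)$. For a read state, rule 3 completes the last block and rule 5 cuts it at $\Delta(q,x)$. In each case we reach a representation of the next configuration in $O(N\lambda)$ iterations. By induction, $y_t=1$ exactly if the DPDA accepts $x_1\dots x_{t-1}$. Every iteration starts with a stack in $\mathcal S$.

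Finally, take $k=n_0+2\lambda+1$. A stack shorter than $k$ is visible in full. Any other stack contains a complete record. The last such record ends at the last occurrence of $BA^{n_2+2}B$ and is followed by a tail shorter than $\lambda$, so both lie in $\suf_k(S)$. If the tail is an unfinished record whose flag begins with $D_0$, a selection is being completed. Otherwise the tail is what has been written so far of the operation prescribed by the last record. In both cases $\suf_k(S)$ determines the next action. The same distinction applies to the first record, with the start in place of a preceding record.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:local} gives the upper bound. Given a DPDA, let the classifiers ignore the input state. On $h(S)$, for a stack $S$ occurring in Lemma~\ref{lem:program}, let them return the values prescribed there. By Lemma~\ref{lem:readable}, this is well defined and $\gamma_k$-robust. If $\sigma'$ is continuous and positive, then $\gamma_k=\gamma_1\mu^{O(\log N)}\ge cN^{-C}$.
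\end{proof}

So far the nonterminals were prescribed. If we may choose them along with the classifiers, we can allow singular $W$ and obtain linear classifiers.

\begin{thm}\label{thm:linear}
Let $\sigma$ be odd and real-analytic with $\sigma'>0$ and $\sigma'(0)=1$, for example $\tanh$ or the identity. Let $W$ have spectral radius less than one, and let $|\Sigma|\ge2$. The following are equivalent for $\res=(U,W,\sigma)$.
\begin{enumerate}
\item[(a)] $U$ is injective on $\Sigma$, and $W\sigma(Uv)\ne0$ for some $v\in\R^n$.
\item[(b)] Every DCFL over $\Sigma$ is recognized by an RSM with reservoir $\res$ and some finite $\Phi$.
\item[(c)] There are $c,C>0$ such that every DPDA with $N$ states is simulated by an RSM with reservoir $\res$, at most $CN^2$ nonterminals, at most $m+3$ iterations per move, and four linear classifiers with margin $cN^{-C}$. The decisions and this margin persist if arbitrary errors of norm at most $cN^{-C}$ are added after every reservoir update.
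\end{enumerate}
If (a) holds and $WU\ne0$, we obtain margin $cN^{-6}$ and tolerate errors of norm $cN^{-3}$.
\end{thm}

\begin{proof}
Clearly (c) implies (b). Assume (b). If $Ux=Ux'$ for different letters, then the inputs $x$ and $x'$ get the same answer, so $\{x\}$ is not recognized. If $W\sigma(Uv)=0$ for all $v$, then $h(Sx)=\sigma(Ux)$ for all $S$. Every RSM with finite $\Phi$ is then $1$-local, and Theorem~\ref{thm:negative} excludes $L_*$. So (b) implies (a).

Now assume (a). We describe a symbolic machine, assign vectors to its symbols, bound the errors, and construct the classifiers. They use only the stack state $g$.

\emph{Preparation.} Put $u=Uv\ne0$ and $\psi(s)=W\sigma(su)$. Replacing $v$ by $-v$ if needed, we have $u_\nu>0$ for some neuron $\nu$. The function $\psi$ is odd, analytic, and not identically zero. Hence $\psi(s)=s^\omega\beta_1+O(|s|^{\omega+1})$ with $\omega$ odd and $\beta_1\ne0$. If $WU\ne0$, choose $v$ with $WUv\ne0$, so that $\omega=1$. Since $\sigma'(0)=1$, for small $s$ and $z$ we have
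\begin{equation}\label{eq:taylor}
W\sigma(su+z)=Wz+s^\omega\beta_1+O\big(|s|^{\omega+1}+(|s|+\norm z)\norm z\big).
\end{equation}

Let $d\le m$ be the dimension of the span of $\beta_1,W\beta_1,\dots$, and write $W^d\beta_1=\sum_{i=1}^d\alpha_iW^{d-i}\beta_1$. Define $\beta_{i+1}=W\beta_i-\alpha_i\beta_1$. Then $\beta_1,\dots,\beta_d$ are independent and $\beta_{d+1}=0$. The injective linear map $\Lambda w=\sum_{i=1}^dw_i\beta_i$ therefore satisfies
\begin{equation}\label{eq:shift}
W\Lambda w+(r-\alpha\cdot w)\beta_1=\Lambda(r,w_1,\dots,w_{d-1})
\end{equation}
for all $w\in\R^d$ and $r\in\R$. Suitable inputs thus make the leading part of \eqref{eq:taylor} a shift register.

\emph{The symbolic machine.} Put $\ell=d+2$. A DPDA stack symbol $q$ is stored as the $\ell$ \emph{data symbols} $(q,1)\dots(q,\ell)$. The current state $q$ is stored on top as a symbol $G_q$. There are also auxiliary symbols $E_q$. The machine always shifts and otherwise acts as follows.
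\begin{center}
\begin{tabular}{lcl}
\toprule
top of the stack & pop & push\\
\midrule
empty & $0$ & $G_{q_0}$\\
$G_q$, $q$ a push state & $1$ & $(q,1)$\\
$(q,i)$, $i<\ell$ & $0$ & $(q,i+1)$\\
$(q,\ell)$ & $0$ & $G_{\Delta(q)}$\\
$(q',\ell)\,G_q$, $q$ a pop state & $\ell+1$ & $G_{\Delta(q,q')}$\\
$G_q$, $q$ a read state & $0$ & nothing; output $1$ iff $q\in F$\\
$G_q\,x$, $x\in\Sigma$ & $0$ & $E_{\Delta(q,x)}$\\
$E_q$ & $3$ & $G_q$\\
\bottomrule
\end{tabular}
\end{center}
A push, pop, or read move of the DPDA takes $\ell+1$, $1$, or $3$ iterations, respectively. Number the data symbols within $\{1,\dots,\ell N\}$. The \emph{window} $w\in\mathbb Z^d$ of a stack lists the numbers of its top $d$ data symbols, topmost first and padded with zeros. As $d\le\ell$, only $O(N^2)$ windows occur.

\emph{The vectors.} Choose $s_0\ne0$ such that $\psi'(s_0)\ne0$ and the vectors $\zeta_x=Ux+\psi(s_0)$, $x\in\Sigma$, differ from $0$ and $s_0u$. Each condition excludes only the zeros of a nonzero analytic function. Indeed, $\psi$ is not constant, and $\psi(s)-su$ has derivative $Wu-u\ne0$ at zero. The $\zeta_x$ are distinct by (a). Next choose $s_1,s_2,s_3$ such that, for all $x,x'\in\Sigma$,
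\begin{equation}\label{eq:order}
\max\{0,\ s_0u_\nu,\ (\zeta_x)_\nu\}<s_1u_\nu<s_2u_\nu<\big(s_3u+W\sigma(\zeta_{x'})\big)_\nu .
\end{equation}
Let $\kappa\in(0,1)$ be a small constant, and put
\[ \epsilon=\kappa/N,\qquad \eta=\epsilon^{\omega+2},\qquad\text{so that } N\eta=\kappa\epsilon^{\omega+1}\le\kappa\epsilon^2 . \]
Until $\kappa$ is fixed, implicit constants are independent of $\kappa$ and of the DPDA.

Represent $G_q$ by $(s_i+q\epsilon^2)v$, where $i=0,1,2$ for read, push, and pop states, respectively. Represent $E_q$ by $(s_3+q\epsilon)v$. Represent the data symbol with number $r$, when pushed onto a stack with window $w$, by $sv$, where
\[ s^\omega=\eta\,(r-\alpha\cdot w). \]
A real solution exists because $\omega$ is odd. It satisfies $|s|^\omega=O(N\eta)$ and $|s|=O(\epsilon)$.

\emph{The errors.} Allow an error of norm at most $\kappa\eta$ after each update. We claim that on stacks consisting of data symbols,
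\begin{equation}\label{eq:error}
e:=Wg-\eta\Lambda w=O(\kappa\eta),
\end{equation}
uniformly in the height. For the empty stack $e=0$. As long as $\norm e\le\eta$, we have $\norm{Wg}=O(N\eta)$, so the remainder in \eqref{eq:taylor} with $z=Wg$ is $O(\epsilon N\eta)=O(\kappa\eta)$. By \eqref{eq:shift}, the error after the next symbol is $We+O(\kappa\eta)$. Since $\sum_i\norm{W^i}<\infty$, the accumulated error is $O(\kappa\eta)$. This is at most $\eta$ for small $\kappa$, which closes the induction.

At most three symbols lie above the data. Both $\sigma$ and its inverse are Lipschitz on compact intervals of their domains. Applying up to three more updates to \eqref{eq:error}, and using $\eta\Lambda w=O(\kappa\epsilon^2)$ and $q\epsilon^2\le\kappa\epsilon$, gives the following table.
\begin{center}
\small
\begin{tabular}{lllll}
\toprule
top of the stack & center & label & prototype & scale $\rho$\\
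\midrule
empty or data & $0$ & $w$ & $\eta\Lambda w$ & $\eta$\\
$G_q$, read & $s_0u$ & $q$ & $\sigma((s_0+q\epsilon^2)u)$ & $\epsilon^2$\\
$G_q\,x$ & $\zeta_x$ & $q$ & $\sigma(Ux+\psi(s_0+q\epsilon^2))$ & $\epsilon^2$\\
$G_q$, push or pop & $s_iu$ & $(q,w)$ & $\sigma((s_i+q\epsilon^2)u+\eta\Lambda w)$ & $\eta$\\
$x\,E_q$ & $s_3u+W\sigma(\zeta_x)$ & $q$ & $\sigma((s_3+q\epsilon)u+W\sigma(\zeta_x))$ & $\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $g$ is within $O(\kappa)$ of $\sigma(\text{center})$ and within $O(\kappa\rho)$ of the prototype. In the first row, the prototype approximates $Wg$ instead of $g$.

Put stacks with the same center into one \emph{group}. Centers from different rows are distinct, and the group and the label together determine the vector to be pushed. For small $\kappa$, different prototypes in one group are $\Omega(\rho)$ apart. For the first row this follows from injectivity of $\Lambda$, for the second and fifth from $u\ne0$, and for the third from $\psi'(s_0)\ne0$. In the fourth row, different $q$ give arguments of $\sigma$ at least $\epsilon^2\norm u-O(\kappa\epsilon^2)$ apart, while equal $q$ and different $w$ give distance $\Omega(\eta)$.

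\emph{The classifiers.} Fix $\kappa$ so small that the errors above are small fractions of the corresponding distances. By \eqref{eq:order}, three constant thresholds $\theta_1<\theta_2<\theta_3$ on $g_\nu$ separate the four pop values $0,1,\ell+1,3$. The scores $\sum_{j\le i}(g_\nu-\theta_j)$ for $i=0,\dots,3$, after normalization, realize $c^{\rm pop}$ with constant margin. Number the states such that $F=\{q\mid q>q^*\}$. Comparing $g_\nu$ with $\sigma((s_0+(q^*+\frac12)\epsilon^2)u_\nu)$ realizes $c^{\rm out}$ with margin $\Omega(\epsilon^2)$. The classifier $c^{\rm shift}$ is constant.

For $c^{\rm push}$, suppose that points $\pi_y$ are at least $D$ apart and $z$ is within $D/4$ of one of them. Then the affine scores $2\pi_y\cdot z-\norm{\pi_y}^2$ identify that point with a lead of at least $D^2/2$. Applied to the points $\sigma(\text{center})$, this gives normalized scores $a_\Gamma$ that identify the group $\Gamma$ with a constant margin $\gamma_0$. Applied to the prototypes, it gives normalized scores $a_{\Gamma,y}$, affine in $g$, that identify the label $y$ within $\Gamma$ with margin $\Omega(\eta^2)$. The group in the second row pushes nothing, so we give it a single label with score zero.

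All $a_{\Gamma,y}$ are bounded in absolute value on the occurring states by a constant $K$. With $\vartheta=\min\{1,\gamma_0/(4K)\}$, the scores
\[ \tfrac12\,(a_\Gamma+\vartheta\,a_{\Gamma,y}) \]
identify the pair $(\Gamma,y)$. Their lead is at least $\gamma_0/4$ over other groups and $\Omega(\eta^2)$ within the group.

Several pairs may prescribe the same vector, but a linear classifier has only one score per value. We therefore give each pair that pushes a symbol its own slightly perturbed copy of the vector. Choose the copies distinct, outside $\Sigma\cup\{0\}$, and so close to the originals that an update changes by at most $\kappa\eta/2$. They form $\Phi$, and $|\Phi|=O(N^2)$. The analysis above covers this change together with external errors of norm $\kappa\eta/2$. We obtain margin $\Omega(N^{-2\omega-4})$ and tolerance $\Omega(N^{-\omega-2})$, which proves (c) and the last claim.
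\end{proof}

If the reservoir has the echo state property on all compact sets, these machines also meet that requirement of the original definition. By Lemma~\ref{lem:local}, under (a), linear classifiers with positive margin then recognize exactly the DCFLs.

\subsection{Training}

\citet{RSM} train by teacher forcing: each classifier learns from the states and correct actions along demonstrated runs. They observe that short examples generalize to longer inputs. Our bounds do not depend on the input length, which gives a guarantee when the teacher is one of the machines above.

\begin{cor}\label{cor:training}
Fix a reservoir, and train the classifiers on the stack states of a teacher that simulates a DPDA with $N$ states.
\begin{enumerate}
\item For the teacher constructed in Theorem~\ref{thm:linear}, the multiclass perceptron makes at most polynomially many mistakes in $N$ on any sequence of training words. If $WU\ne0$, the bound is $O(N^{14})$.
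\item For the teacher constructed in Theorem~\ref{thm:main}, with $\sigma'$ continuous and positive, a polynomial bound holds for the nearest neighbor rule that stores only its mistakes \citep{Hart}.
\end{enumerate}
In both cases there is a list of polynomially many training words after which the learned machine is correct on all inputs.
\end{cor}

\begin{proof}
For the first claim we use the standard perceptron argument \citep{Crammer}, counting ties as mistakes. The vectors $(g,1)$ have norm at most a constant $K$, and the teacher's weight matrix has squared Frobenius norm $O(N^2)$. Each update raises the inner product with that matrix by at least the margin $\gamma$, and raises the learner's squared norm by at most $2K^2$. By the Cauchy--Schwarz inequality, there are $O(N^2/\gamma^2)$ updates.

For the second claim, $\gamma$-robustness implies that a misclassified state is at least $\gamma$ from all stored states. As $H$ is bounded, $O(\gamma^{-m})$ states are stored.

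Finally, as long as the learner errs somewhere on the teacher's run on some word, train on that word. Each such word causes a mistake, so the process stops within the bound. The learner then reproduces every run of the teacher.
\end{proof}

\section{Conclusion}

We have shown that a reservoir stack machine does not need a reservoir that fits its language. Almost every contractive $\tanh$ reservoir, down to a single neuron, robustly recognizes exactly the deterministic context-free languages with two prescribed nonterminals. With chosen nonterminals, linear classifiers suffice unless the reservoir confuses two letters or has no memory, and in those cases no classifiers suffice with finitely many nonterminals.

These results have limits. The constants depend on the reservoir and can be very poor when it is saturated or ill-conditioned. Our machines use their own stack encodings, so Corollary~\ref{cor:training} needs demonstrations in these encodings. Theorem~\ref{thm:old}, where it applies, keeps the parser's stack unchanged. We leave open whether one prescribed nonterminal suffices in Theorem~\ref{thm:main}, and for which reservoirs linear classifiers suffice with a prescribed finite set of nonterminals.

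\end{document}
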